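\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\lr}[2]{\langle #1,#2\rangle}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathds{1}}
\newcommand{\E}{\mathsf{E}}

\title{\LARGE\bf On Common Lyapunov Functions for a Markov Chain\\
and its Time Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a spectral gap forces a Markov chain and
its time reversal to share a Foster-Lyapunov function. If the Markov
operator has norm $\rho$ on the mean-zero subspace of $L^2$, then a
common drift condition holds at every rate above $\frac54\rho$, and the
constant $\frac54$ is optimal. In particular, a spectral gap larger
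than $\frac15$ suffices and a gap equal to $\frac15$ does not. The same
threshold governs stability under arbitrary switching between the two
directions of time. The optimal constants are also found for families
of $k$ reversible, positive semi-definite, or arbitrary Markov
operators.
\end{abstract}

\section{Introduction}

This paper proves a sharp converse Lyapunov theorem for non-reversible
Markov chains. Taghvaei and Mehta~\cite[Prop.~2]{TM} obtain an $L^2$
spectral gap for a Markov operator $P$ by assuming that $P$ and its
adjoint $P^\dagger$ satisfy drift and minorization conditions with the
\emph{same} Lyapunov function. We ask whether such a function must
exist when there is a gap. The answer depends on the size of the gap,
and the critical value is $\frac15$.

No such threshold appears for a single operator. A reversible,
irreducible and aperiodic chain has a Lyapunov function if and only if
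it has a spectral gap~\cite{RR97,RT01}; see~\cite{CGZ} for diffusions,
and~\cite{ALPW} for the passage from drift conditions to weak
Poincar\'e inequalities. Without reversibility, Kontoyiannis and
Meyn~\cite[Thms.~1.3, 1.4]{KM} show that a Lyapunov function need not
give a gap, whereas a gap gives an integrable Lyapunov function that
dominates any prescribed element of $L^2$. Applied to $P$ and to
$P^\dagger$, their theorem produces two unrelated functions. In
continuous time, Kulik~\cite[Thm.~3.2]{Kulik} derives exponential decay
in $L^p$ from comparable weights for a process and its dual. Like the
result of~\cite{TM}, this is a sufficient condition for decay.

A common Lyapunov function carries more information than two separate
ones, because it controls every process that switches between the
operators. For this reason, simultaneous drift conditions are a
standard hypothesis in adaptive Markov chain Monte Carlo~\cite{RR07},
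where stability is a delicate matter~\cite{Craiu}. We find exactly how
large the spectral gaps of $k$ operators must be to guarantee a
simultaneous drift condition. We are not aware of an earlier result of
this type.

The proof combines an inequality for positivity-preserving operators
with the value iteration of optimal stopping. It uses the norm of $P$
only on sets of small measure, an idea related to the tail norm of Gong
and Wu~\cite{GW}. Optimality is shown by placing copies of an extremal
matrix in the tail of a countable chain.

Definitions are collected in Sec.~\ref{sec:prelim}. The main theorem and
the matching counter-example are in Sec.~\ref{sec:main}.
Sec.~\ref{sec:ext} treats larger families, small gaps, and the
essential norm. Two examples are given in Sec.~\ref{sec:ex}, and
Sec.~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model and definitions}

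Let $\pi$ be a probability measure on a Polish space $\X$, and write
$\lr{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of
the real space $L^2(\pi)$. Every Markov operator $P$ below is given by a
transition kernel that leaves $\pi$ invariant, so it is a contraction
on $L^2(\pi)$. Its adjoint $P^\dagger$ is the Markov operator of the
time reversal, and we fix a version of its kernel. The norm of $P$ on
the mean-zero subspace $L^2_0(\pi)$ is denoted by $\|P\|_0$. Note that
$\|P^\dagger\|_0=\|P\|_0$.

As in~\cite{TM}, $P$ has \emph{spectral gap} $\beta$ if
$\|P\|_0\le1-\beta$, and it satisfies the \emph{Poincar\'e inequality}
with constant $\beta_+$ if $\lr{f}{(I-P)f}\ge\beta_+\|f\|^2$ on
$L^2_0(\pi)$. The identity
$\lr{f}{Pg}=\pi(f)\pi(g)+\lr{f-\pi(f)}{P(g-\pi(g))}$ and the
Cauchy-Schwarz inequality give, for every measurable set $D$,
\begin{equation}\label{eq:local}
\|\one_DP\one_D\|\le\|P\|_0+\pi(D).
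\end{equation}

\subsection{Common Lyapunov functions}

A set $K$ is \emph{small} for $P$ if there are $l\ge1$, $\alpha>0$ and
a probability measure $\nu$ such that
$P^l\one_A\ge\alpha\nu(A)\one_K$ for all measurable $A$. A function
$V:\X\to[1,\infty]$, finite $\pi$-a.e., is a \emph{common Lyapunov
function} for $P_1,\dots,P_k$ with \emph{rate} $r\in(0,1)$ if
\begin{equation}\label{eq:drift}
P_iV\le rV+b\one_K,\qquad i=1,\dots,k,
\end{equation}
for some $b<\infty$ and some set $K$ that is small for each $P_i$. For
$k=1$ this is condition (V4) of~\cite{MT}, and $r$ corresponds to
$1-\lambda$ in~\cite{TM}.

A spectral gap alone does not provide small sets. Whenever they are
needed, the following is assumed.

\medskip
\begin{assumption}\label{as:small}
There are sets $K_1\subseteq K_2\subseteq\cdots$ with $\pi(K_j)\to1$,
each of which is small for all the operators under consideration.
\end{assumption}
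\medskip

This holds whenever compact sets are small. In particular, it holds for
irreducible aperiodic chains on a countable space, with $K_j$ finite.

\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
(i) Suppose $\|P\|_0\le\rho$ and $\frac54\rho<r<1$, and put
$\Delta=r-\frac54\rho$. For every $h\ge1$ in $L^2(\pi)$ there is a
function $V\ge h$ such that
\begin{equation}\label{eq:main}
\max\{PV,P^\dagger V\}\le rV+9\Delta^{-3/2}\|h\|,\qquad
\|V\|\le4\Delta^{-1}\|h\|.
\end{equation}
Under Assumption~\ref{as:small}, $P$ and $P^\dagger$ have a common
Lyapunov function in $L^2(\pi)$ with rate $r$.

(ii) For every $\rho\in(0,\frac45]$ there is an irreducible aperiodic
chain on a countable space with $\|P\|_0=\rho$, for which $P$ and
$P^\dagger$ have no common Lyapunov function with rate $r<\frac54\rho$.
\end{theorem}
\medskip

Taking $\rho<\frac45$ in (i) and $\rho=\frac45$ in (ii) answers the
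question of the introduction.

\medskip
\begin{corollary}\label{cor:threshold}
Under Assumption~\ref{as:small}, a chain with spectral gap
$\beta>\frac15$ shares a Lyapunov function with its time reversal. This
is false for $\beta=\frac15$.
\end{corollary}
\medskip

In the proof, $K$ is an arbitrarily high sublevel set of $V$ and is
contained in some $K_j$. So if the sets $K_j$ are small with $l=1$, the
hypothesis of~\cite[Prop.~2]{TM} is necessary for a gap larger than
$\frac15$. The counter-example excludes every value of $l$.

Call $\{X_n\}$ a \emph{switched process} if each step is drawn from
either $P$ or $P^\dagger$, the choice depending in any measurable way
on the past and present.

\medskip
\begin{corollary}\label{cor:switch}
For each $\rho<\frac45$ there is $C_\rho<\infty$ with the following
property. If $\|P\|_0\le\rho$ and $1\le h\in L^2(\pi)$, then for
$\pi$-a.e.\ initial state and every switched process,
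\[
\limsup_{n\to\infty}\E[h(X_n)]\le C_\rho\|h\|.
\]
For each $\rho>\frac45$ there is a chain with $\|P\|_0\le\rho$ for which
the left-hand side can be infinite from every initial state.
\end{corollary}
\medskip

Indeed, if $b$ is the additive constant in~\eqref{eq:main}, iteration
gives $\E[h(X_n)]\le r^nV(X_0)+b/(1-r)$. The second assertion is proved
in Sec.~\ref{sec:walk}.

\subsection{Proof of Theorem~\ref{thm:main}(i)}

For Markov operators $P_1,\dots,P_k$ and $f\ge0$, define
\[
Tf:=\max_{1\le i\le k}P_if.
\]
The map $T$ is monotone and subadditive. Also
$\|Tf\|\le\sqrt k\|f\|$, because $(Tf)^2\le\sum_i(P_if)^2$.

\medskip
\begin{remark}
An argument based on the norm of $T$ loses a factor $\sqrt2$ for the
pair $(P,P^\dagger)$. The first lemma below shows that, although $T$ is
nonlinear, it is enough to bound the form $\lr{f}{Tf}$. The second
lemma uses adjointness to bound this form with the smaller factor
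$\frac54$.
\end{remark}
\medskip

\begin{lemma}\label{lem:iter}
Let $\theta\ge0$ and $\delta>0$, and suppose that
\begin{equation}\label{eq:form}
\lr{f}{Tf}\le\theta\|f\|^2\quad
\text{whenever } 0\le f\in L^2(\pi)\text{ and }\pi(f>0)\le\delta.
\end{equation}
Let $r>\theta$ and $1\le h\in L^2(\pi)$, and set
$C=1+\frac{\sqrt k}{r-\theta}$ and $b=\sqrt{k/\delta}\,C\|h\|$. Then
there is $V\ge h$ with $\|V\|\le C\|h\|$ and $TV\le rV+b$ everywhere.
Under Assumption~\ref{as:small}, \eqref{eq:drift} holds with this $r$,
for some $V\in L^2(\pi)$, some finite constant $b$, and a sublevel set
$K$ of $V$ contained in one of the $K_j$.
\end{lemma}
\medskip

\begin{lemma}\label{lem:key}
Let $Q$ be a bounded operator on $L^2(\pi)$ that preserves nonnegative
functions. For $0\le f\in L^2(\pi)$, measurable sets $A,B$, and
$\kappa\ge2$,
\begin{equation}\label{eq:key}
\lr{f\one_A}{Qf}+\lr{f\one_B}{Q^\dagger f}\le
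\frac{\|Q\|}{2\kappa}\Big(2\|f\|^2+(\kappa^2-1)
\big(\|f\one_A\|^2+\|f\one_B\|^2\big)\Big).
\end{equation}
\end{lemma}
\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(i)]
Given $0\le f\in L^2(\pi)$, let $D=\{f>0\}$ and $Q=\one_DP\one_D$. Apply
Lemma~\ref{lem:key} with $A=\{Pf\ge P^\dagger f\}$, $B=A^c$ and
$\kappa=2$ to obtain
\begin{equation}\label{eq:54}
\lr{f}{\max\{Pf,P^\dagger f\}}\le\tfrac54\,\|\one_DP\one_D\|\,\|f\|^2.
\end{equation}
By~\eqref{eq:local}, condition~\eqref{eq:form} holds with
$\delta=\frac25\Delta$ and $\theta=\frac54(\rho+\delta)=r-\frac\Delta2$.
Now apply Lemma~\ref{lem:iter}. Since $\Delta<1$, its constants satisfy
$C=1+2\sqrt2/\Delta\le4/\Delta$ and
$b=\sqrt{5/\Delta}\,C\|h\|\le9\Delta^{-3/2}\|h\|$. The two lemmas are
proved next.

\begin{enumerate}
\item \emph{Proof of Lemma~\ref{lem:iter}.} Define pointwise, with
values in $[1,\infty]$,
\begin{equation}\label{eq:iter}
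V_0=h,\qquad V_{n+1}=\max\Big\{h,\frac{TV_n-b}{r}\Big\}.
\end{equation}
The sequence increases because $T$ is monotone. We show by induction
that $\|V_n\|\le C\|h\|$. This is clear for $n=0$. If it holds for $n$,
then $U:=V_{n+1}-h$ is a nonnegative element of $L^2(\pi)$. On
$\{U>0\}$ we have $TV_n>b$, so Chebyshev's inequality gives
\[
\pi(U>0)\le kC^2\|h\|^2/b^2=\delta.
\]
On the same set, $rU\le TV_n\le TV_{n+1}\le TU+Th$. Multiplying by $U$,
integrating, and using~\eqref{eq:form},
\[
r\|U\|^2\le\theta\|U\|^2+\sqrt k\,\|h\|\,\|U\|.
\]
Hence $\|V_{n+1}\|\le\|h\|+\|U\|\le C\|h\|$. Let $V=\lim_nV_n$. Since
$P_iV_n\le rV_{n+1}+b\le rV+b$, monotone convergence proves the first
assertion.

For the second, pass to a subsequence with
$\sum_j\pi(K_j^c)^{1/2}<\infty$ and take $h=1+\sum_j\one_{K_j^c}$. Then
$h\in L^2(\pi)$ and $\{h\le j\}\subseteq K_j$. Apply the first assertion
with some $r'\in(\theta,r)$. For any integer $R\ge b/(r-r')$, the set
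$K=\{V\le R\}$ is contained in $K_R$, and $r'V+b\le rV$ outside $K$.

\medskip
\item \emph{Proof of Lemma~\ref{lem:key}.} Put
$u_\pm=(\kappa\one_A\pm\one_{A^c})f$ and
$v_\pm=(\kappa\one_B\pm\one_{B^c})f$, and write
$q(E,F)=\lr{f\one_E}{Q(f\one_F)}\ge0$. Expanding,
\[
\frac{\kappa+2}{2\kappa^2}\lr{u_+}{Qv_+}
-\frac{\kappa-2}{2\kappa^2}\lr{u_-}{Qv_-}
=2q(A,B)+q(A,B^c)+q(A^c,B)+\frac2{\kappa^2}q(A^c,B^c).
\]
The first three terms on the right add up to the left-hand side
of~\eqref{eq:key}, and the fourth is nonnegative. Since $\kappa\ge2$,
$\|u_-\|=\|u_+\|$ and $\|v_-\|=\|v_+\|$, the whole expression is at most
\[
\frac{\|Q\|}\kappa\|u_+\|\|v_+\|\le
\frac{\|Q\|}{2\kappa}\big(\|u_+\|^2+\|v_+\|^2\big).
\]
Finally, $\|u_+\|^2=\|f\|^2+(\kappa^2-1)\|f\one_A\|^2$, and similarly
for $v_+$.
\end{enumerate}
\end{IEEEproof}

\subsection{A counter-example}

The obstruction behind Theorem~\ref{thm:main}(ii) is the matrix
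\begin{equation}\label{eq:M}
M=\frac15\begin{bmatrix}2&3\\0&2\end{bmatrix},
\end{equation}
whose singular values are $\frac45$ and $\frac15$. The first row of $M$
and the second row of $M^\top$ both sum to one. A process that runs
forward in time at state $1$ and backward at state $2$ therefore never
leaves these two states. We build a chain that contains better and
better copies of this trap. The construction is stated in general form
because it is used again in Sec.~\ref{sec:ext}.

Nonnegative $N\times N$ matrices $M_1,\dots,M_k$ are called
\emph{admissible} if their row and column sums are at most one, and the
sum of all entries of $M_i$ does not depend on $i$. They are
\emph{$m$-trapping} if for each index $x$ there is an $i$ such that row
$x$ of $M_i^m$ sums to one.

Let $\X$ be the union of the levels $\X_0=\{o\}$ and
$\X_n=\{n\}\times\{1,\dots,N\}$, $n\ge1$. Write $f_n=f\one_{\X_n}$. For
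$n\ge1$, matrices act on $f_n$ through the second coordinate.

\medskip
\begin{lemma}\label{lem:ladder}
Let $M_1,\dots,M_k$ be admissible, let $t,\epsilon\in(0,1]$, and put
$t_n=(1-2^{-n})t$. There are a probability $\pi>0$ on $\X$, constant on
each level, and irreducible aperiodic Markov operators $P_1,\dots,P_k$
preserving $\pi$, with the following properties.
\begin{enumerate}
\item[(a)] If $M_j=M_i^\top$, then $P_j=P_i^\dagger$. If $M_i$ is
symmetric and positive semi-definite, then so is $P_i$ on $L^2(\pi)$.
\item[(b)] For all $f,g\in L^2(\pi)$,
\[
\Big|\lr{f}{P_ig}-\lr{f_0}{g_0}-\sum_{n\ge1}t_n\lr{f_n}{M_ig_n}\Big|
\le\frac\epsilon2\sum_{n\ge0}2^{-n}\big(\|f_n\|^2+\|g_n\|^2\big).
\]
\item[(c)] If $t\|M_i\|\le\epsilon$, then $\|P_i\|_0\le\epsilon$.
\item[(d)] If the matrices are $m$-trapping, then every common Lyapunov
function for $P_1^m,\dots,P_k^m$ has rate at least $t^m$. In
particular, there is none if $t=1$.
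\end{enumerate}
\end{lemma}
\medskip

\begin{IEEEproof}
Let $s_n=\epsilon2^{-n-3}$. For $n\ge1$, define
\[
d^i_n(x)=1-s_n^2-3s_n-t_n\sum_yM_i(x,y),
\]
and define $\tilde d^i_n$ in the same way from $M_i^\top$. Both are at
least $2^{-n}-4s_n\ge s_{n-1}$. By admissibility, both have the same
average $\bar d_n$ over $x$, and it does not depend on $i$. The kernel
$p_i$ consists of three kinds of moves:
\begin{itemize}
\item Within level $n\ge1$, it is given by $t_nM_i+3s_nI$. At $o$, it
holds with probability $1-s_0^2$.
\item From $(n,x)$, with probability $d^i_n(x)$, it moves to a uniformly
chosen point of $\X_{n-1}$.
\item From each point of $\X_{n-1}$, it moves to $(n,y)$ with
probability $s_{n-1}^2\tilde d^i_n(y)/(N\bar d_n)$.
\end{itemize}
This kernel is stochastic, irreducible and aperiodic. Define $\pi$ by
$\pi(\X_n)\bar d_n=\pi(\X_{n-1})s_{n-1}^2$. It can be normalized,
because $\pi(\X_n)\le s_{n-1}\pi(\X_{n-1})$.

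Let $\tilde p_i$ be the kernel built from $M_i^\top$. For
$z\in\X_{n-1}$ and $w=(n,y)$,
\[
\pi(z)p_i(z,w)=\frac{\pi(\X_n)\,\tilde d^i_n(y)}{N\,|\X_{n-1}|}
=\pi(w)\tilde p_i(w,z).
\]
The outer equality also holds with $p_i$ and $\tilde p_i$ exchanged, and
it clearly holds for $z,w$ in one level. So $\pi$ is invariant and
$\tilde p_i$ is the kernel of $P_i^\dagger$. This proves the first part
of (a).

Both $p_i$ and $\tilde p_i$ move up from level $n$ with probability
$s_n^2$. By Cauchy-Schwarz,
\[
|\lr{f_n}{P_ig_{n+1}}|\le s_n\|f_n\|\|g_{n+1}\|,\qquad
|\lr{f_{n+1}}{P_ig_n}|\le s_n\|f_{n+1}\|\|g_n\|.
\]
Since $s_{n-1}+s_n=3s_n$, the terms of $\lr{f}{P_ig}$ that involve two
different levels have total absolute value at most
$\frac12\sum_{n\ge0}3s_n(\|f_n\|^2+\|g_n\|^2)$. The remaining error in
(b) is $-s_0^2\lr{f_0}{g_0}+\sum_{n\ge1}3s_n\lr{f_n}{g_n}$, which obeys
the same bound. As $6s_n\le\epsilon2^{-n}$, (b) follows. If $M_i$ is
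positive semi-definite, then $\lr{f_n}{P_if_n}\ge3s_n\|f_n\|^2$ for all
$n\ge0$. These terms dominate the cross terms of $\lr{f}{P_if}$, which
completes (a).

For (c), suppose $g(o)=0$. Since $t_n\|M_i\|+\epsilon2^{-n}\le\epsilon$,
(b) gives $\lr{f}{P_ig}\le\frac\epsilon2(\|f\|^2+\|g\|^2)$ for all $f$.
Thus $\|P_ig\|\le\epsilon\|g\|$. For $f\in L^2_0(\pi)$, the choice
$g=f-f(o)$ yields
\begin{equation}\label{eq:pin}
\|P_if\|^2+f(o)^2\le\epsilon^2\big(\|f\|^2+f(o)^2\big),
\end{equation}
and hence $\|P_if\|\le\epsilon\|f\|$.

For (d), note that all points of a small set lead to one fixed state in
one fixed number of steps. The level changes by at most one per step, so
small sets are finite. Hence $P_i^mV\le rV$ on $\X_n$ for all $i$ and
all large $n$. Let $(n,x)$ minimize $V$ on $\X_n$, and choose $i$ so
that row $x$ of $M_i^m$ sums to one. Counting only paths that stay in
$\X_n$,
\[
rV(n,x)\ge t_n^m\sum_yM_i^m(x,y)V(n,y)\ge t_n^mV(n,x).
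\]
Here $V$ is finite because $\pi>0$. Letting $n\to\infty$ gives
$r\ge t^m$.
\end{IEEEproof}
\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(ii)]
The matrices $M,M^\top$ from~\eqref{eq:M} are admissible and
$1$-trapping. Lemma~\ref{lem:ladder} with $t=\frac54\rho$ and
$\epsilon=\rho$ gives a pair $P,P^\dagger$ with $\|P\|_0\le\rho$ and no
common Lyapunov function with rate below $\frac54\rho$. By part (i),
$\|P\|_0$ cannot be smaller than $\rho$.
\end{IEEEproof}

\section{Extensions}\label{sec:ext}

\subsection{Families of $k$ operators}

Consider three classes of families $P_1,\dots,P_k$ with a common
invariant measure, and assign a constant $c$ to each.
\begin{enumerate}
\item[(A)] The family is closed under time reversal:
$P_i^\dagger=P_{i^*}$ for a given involution $i\mapsto i^*$ of
$\{1,\dots,k\}$. This includes the case where every $P_i$ is reversible.
Set
\[
c=\frac{k+3}4\quad\text{if }k\le5,\qquad
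c=\sqrt{k-1}\quad\text{if }k\ge5.
\]
\item[(B)] Every $P_i$ is reversible and positive semi-definite. Set
$c=(1+\sqrt k)/2$.
\item[(C)] The family is arbitrary. Set $c=\sqrt k$.
\end{enumerate}

\medskip
\begin{theorem}\label{thm:k}
The following holds in each of the three classes, and in class (A) for
every involution.

(i) If $\max_i\|P_i\|_0\le\rho$ and Assumption~\ref{as:small} holds,
there is a common Lyapunov function with any rate $r\in(c\rho,1)$.

(ii) For every $\rho\in(0,1/c]$, the class contains a family of
irreducible aperiodic chains on a countable space with
$\max_i\|P_i\|_0\le\rho$ and no common Lyapunov function with rate
$r<c\rho$.
\end{theorem}
\medskip

\begin{IEEEproof}
Given $0\le f\in L^2(\pi)$, let $D=\{f>0\}$, $Q_i=\one_DP_i\one_D$ and
$\sigma=\max_i\|Q_i\|$. Choose a measurable partition $A_1,\dots,A_k$
with $Tf=P_if$ on $A_i$, and put $g_i=f\one_{A_i}$. Then
$\lr{f}{Tf}=\sum_i\lr{g_i}{Q_if}$ and $\sum_i\|g_i\|^2=\|f\|^2$. In each
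class we show that
\begin{equation}\label{eq:ck}
\lr{f}{Tf}\le c\,\sigma\|f\|^2.
\end{equation}
Part (i) then follows from~\eqref{eq:local} and Lemma~\ref{lem:iter}
with $\delta$ small. We also exhibit admissible $k\times k$ matrices of
the corresponding type, such that $\|M_i\|=1/c$ and row $i$ of $M_i$
sums to one. Part (ii) then follows from Lemma~\ref{lem:ladder} with
$t=c\rho$ and $\epsilon=\rho$. Below, $e_i$ is a coordinate vector and
$\mathbf1$ is the vector of ones.

\medskip
\emph{Class (A).} Let $\kappa=\max\{2,\sqrt{k-1}\}$. Apply
Lemma~\ref{lem:key} to $Q_i$, $A_i$, $A_{i^*}$ and sum over $i$:
\[
2\lr{f}{Tf}\le\frac\sigma{2\kappa}\big(2k+2(\kappa^2-1)\big)\|f\|^2
=2c\,\sigma\|f\|^2.
\]
Let $S_i$ be the nonnegative symmetric matrix with
\[
S_i(i,i)=1-\frac{k-1}{\kappa^2},\qquad
S_i(i,j)=S_i(j,i)=\frac1\kappa\quad(j\ne i),
\]
and all other entries zero. It fixes the positive vector
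$\mathbf1+(\kappa-1)e_i$, so $\|S_i\|=1$ by the Perron-Frobenius
theorem. Its row $i$ sums to $c$, and its other rows sum to $1/\kappa$.
Let $J_i$ be the permutation matrix that exchanges $i$ and $i^*$, with
$J_i=I$ if $i=i^*$, and set $M_i=S_iJ_i/c$. Since $J_{i^*}=J_i$ and
$S_{i^*}=J_iS_iJ_i$, we have $M_{i^*}=M_i^\top$.

\medskip
\emph{Class (B).} Each $Q_i$ is self-adjoint and positive semi-definite.
By polarization,
\[
4\sqrt k\,\lr{g_i}{Q_if}\le\lr{f+\sqrt kg_i}{Q_i(f+\sqrt kg_i)}
\le\sigma\|f+\sqrt kg_i\|^2.
\]
The right-hand sides sum to $\sigma(2k+2\sqrt k)\|f\|^2$, which
gives~\eqref{eq:ck}. For the matrices, let $w_i=\mathbf1+\sqrt k\,e_i$,
so that $|w_i|^2=2(k+\sqrt k)$, and take
\[
M_i=\frac{w_iw_i^\top}{(1+\sqrt k)(k+\sqrt k)}.
\]

\emph{Class (C).} Here
$\lr{f}{Tf}\le\sigma\|f\|\sum_i\|g_i\|\le\sqrt k\,\sigma\|f\|^2$. Take
$M_i=e_i\mathbf1^\top/k$.
\end{IEEEproof}

\subsection{Chains with a small gap}

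Below the threshold, a common Lyapunov function can be recovered in two
ways. The first is to assume that the chain is close to reversible.

\medskip
\begin{proposition}\label{prop:asym}
Suppose that $P$ satisfies the Poincar\'e inequality with constant
$\beta_+\le1$, and that $\frac12\|P-P^\dagger\|\le\gamma<\beta_+$. Under
Assumption~\ref{as:small}, $P$ and $P^\dagger$ have a common Lyapunov
function with any rate $r\in(1-\beta_++\gamma,1)$. For every value
$\gamma=\beta_+\in(0,\frac12]$, there need not be a common Lyapunov
function.
\end{proposition}
\medskip

\begin{IEEEproof}
We have $Tf=\frac12(P+P^\dagger)f+\frac12|(P-P^\dagger)f|$. If $f\ge0$
and $\pi(f>0)\le\delta$, then
\[
\lr{f}{Tf}\le(1-\beta_+)\|f\|^2+\beta_+\pi(f)^2+\gamma\|f\|^2
\le(1-\beta_++\gamma+\delta)\|f\|^2,
\]
and Lemma~\ref{lem:iter} applies with $\delta$ small.

For the last assertion, use Lemma~\ref{lem:ladder} with $t=1$,
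$\epsilon=\gamma$, and the $1$-trapping pair $M,M^\top$, where
\[
M=\begin{bmatrix}1-2\gamma&2\gamma\\0&1-2\gamma\end{bmatrix}.
\]
By (d), there is no common Lyapunov function. Since
$\frac12\|M-M^\top\|=\gamma$, subtracting the estimates (b) for $P$ and
$P^\dagger$ gives $\frac12\|P-P^\dagger\|\le\gamma$. Since
$v^\top Mv\le(1-\gamma)|v|^2$ and $\gamma\le1-\gamma$, (b) also gives
$\lr{g}{Pg}\le(1-\gamma)\|g\|^2$ when $g(o)=0$. For $f\in L^2_0(\pi)$
and $g=f-f(o)$, it follows that
$\lr{f}{(I-P)f}=\lr{g}{(I-P)g}\ge\gamma\|g\|^2\ge\gamma\|f\|^2$.
\end{IEEEproof}
\medskip

The second way is to take several steps at a time. In the worst case,
the number of steps required is of the order of the relaxation time.

\medskip
\begin{proposition}\label{prop:skeleton}
If $P$ has spectral gap $\beta>0$ and Assumption~\ref{as:small} holds,
then $P^m$ and $(P^\dagger)^m$ have a common Lyapunov function for every
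$m>\log(5/4)/\beta$. For each integer $L\ge1$, there is an irreducible
aperiodic chain with spectral gap $\beta=1/(72L)$ for which they have
none for any $m\le1/(72\beta)$.
\end{proposition}
\medskip

\begin{IEEEproof}
A set that is small for $P$ is small for $P^m$, and
$\|P^m\|_0\le e^{-m\beta}<\frac45$. So the first assertion follows from
Theorem~\ref{thm:main}.

For $1\le x<y\le4L$, let $Z_{x,y}$ be the $4L\times4L$ permutation
matrix of the cycle $x\to x+1\to\dots\to y\to x$. Let $Z'_{x,y}$ be the
same matrix with its $(y,x)$ entry replaced by zero. Then
\[
v^\top(I-Z_{x,y})v\ge\tfrac12(v_x-v_y)^2,\qquad
v^\top(I-Z'_{x,y})v\ge\tfrac12(v_x^2+v_y^2).
\]
Define
\[
G=\frac1{3L}\sum_{j=1}^L\big(Z_{j,j+L}+Z_{j+2L,j+3L}+Z'_{j,j+3L}\big),
\qquad M=\frac{I+G}2.
\]
Apply $a^2+(a-b)^2\ge\frac13(a^2+b^2)$ to the pairs $(v_j,v_{j+L})$ and
$(v_{j+3L},v_{j+2L})$. This gives $v^\top(I-G)v\ge|v|^2/(18L)$. As
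$\|G\|\le1$,
\[
|Mv|^2\le\tfrac12|v|^2+\tfrac12v^\top Gv\le\Big(1-\frac1{36L}\Big)|v|^2,
\]
so $\|M\|\le1-1/(72L)$.

Next, $M(x,y)=0$ for $y>x+1$, the rows $x\le3L$ sum to one, and the
columns $y>L$ sum to one. For $m\le L$, therefore, the rows $x\le2L$ of
$M^m$ and the rows $x>2L$ of $(M^\top)^m$ sum to one. Thus $M,M^\top$
are $m$-trapping for all $m\le L$. Apply Lemma~\ref{lem:ladder} with
$t=1$ and $\epsilon=1-1/(72L)$.
\end{IEEEproof}

\subsection{The best common rate}

On a countable space, Theorem~\ref{thm:main} can be refined to a
two-sided estimate. Let $P$ be irreducible and aperiodic, and let
\[
\tau=\inf_{K\text{ finite}}\|\one_{K^c}P\one_{K^c}\|.
\]
This is the essential norm of $P$, and $\tau\le\|P\|_0$
by~\eqref{eq:local}. Let $r_*$ be the infimum of all $r>0$ for which $P$
and $P^\dagger$ satisfy~\eqref{eq:drift} with a finite set $K$.

\medskip
\begin{proposition}\label{prop:ess}
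We have $\tau\le r_*\le\frac54\tau$, and both constants are optimal.
\end{proposition}
\medskip

\begin{IEEEproof}
The lower bound is the classical Schur test. If~\eqref{eq:drift} holds
and $Q=\one_{K^c}P\one_{K^c}$, then
$(Qf)^2\le QV\cdot Q(f^2/V)\le rV\,Q(f^2/V)$. Hence
$\|Qf\|^2\le r\int(Q^\dagger V)(f^2/V)\,d\pi\le r^2\|f\|^2$.

For the upper bound, fix a nonempty finite $K$ and
$0<\delta<\min_{x\in K}\pi(x)$. Sets of measure at most $\delta$ avoid
$K$, so~\eqref{eq:54} gives~\eqref{eq:form} with
$\theta=\frac54\|\one_{K^c}P\one_{K^c}\|$. Apply Lemma~\ref{lem:iter}
with finite sets $K_j$.

If $P$ is reversible, then $T=P$ and the same argument gives $r_*=\tau$.
The chains of Theorem~\ref{thm:main}(ii) have
$r_*\ge\frac54\rho\ge\frac54\tau$.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

\subsection{Chains with a velocity flip}

Many non-reversible samplers have a velocity variable, and reversing
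time amounts to changing its sign. That is, $P^\dagger=FPF$, where $F$
is composition with a $\pi$-preserving involution. Lyapunov functions
for such chains often contain a term that is odd in the velocity.

Such a term is unnecessary when $\|P\|_0<\frac45$. Indeed, if $Ff=f$,
then $Tf=\max\{Pf,FPf\}$ is also invariant under $F$. Starting the
iteration~\eqref{eq:iter} from an even function $h$ therefore produces
an even function $V$ that satisfies~\eqref{eq:main}. The next example
shows that $\frac45$ cannot be increased here.

\subsection{A persistent random walk}\label{sec:walk}

The following chain is a variant, with restarts, of the lifted walk
in~\cite{DHN}. Its states are $o$ and $(n,\pm)$ for $n\ge0$. Fix
$q\in(\frac25,1)$, and put $\eta=(1-q)^2$, $d_0=1$, and
$d_n=1-\frac2{5q}$ for $n\ge1$.
\begin{itemize}
\item From $(n,+)$, move to $(n+1,+)$ with probability $\frac25$, and
otherwise to $(n,-)$.
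\item From $(n,-)$, move to $o$ with probability $d_n$, and otherwise to
$(n-1,-)$.
\item From $o$, move to $(n,+)$ with probability $\eta q^nd_n$. These
probabilities sum to at most $1-q$. Otherwise stay at $o$.
\end{itemize}
A direct check shows that $\pi(n,\pm)=\eta q^n\pi(o)$ is invariant, and
that $P^\dagger$ is obtained from $P$ by exchanging $+$ and $-$.

Suppose $g(o)=0$, and let $g_\pm$ be the restrictions of $g$ to the two
signs. Then
\[
\|(Pg)_+\|\le\frac2{5\sqrt q}\|g_+\|+\frac35\|g_-\|,\qquad
\|(Pg)_-\|\le\frac2{5\sqrt q}\|g_-\|,
\]
and $\pi(o)(Pg(o))^2\le(1-q)\|g\|^2$ by Cauchy-Schwarz. The coefficients
in the display are at most $q^{-1/2}$ times the entries of the
matrix~\eqref{eq:M}. Arguing as in~\eqref{eq:pin}, for $q$ close to $1$,
\[
\|P\|_0^2\le\frac{16}{25q}+1-q.
\]
So for any $\rho>\frac45$, we may choose $q$ with $\|P\|_0\le\rho$.

Now use $P$ at $o$ and at the states $(n,+)$, and use $P^\dagger$ at the
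states $(n,-)$. Once this switched process has left $o$, its position
increases by one with probability $\frac25$ at every step and never
decreases. It thus escapes to infinity at speed $\frac25$, however close
$\rho$ is to $\frac45$. The function $h(n,\pm)=n+1$, $h(o)=1$, belongs
to $L^2(\pi)$, so this proves the second assertion of
Corollary~\ref{cor:switch}. It also shows that no finite even $V\ge h$
satisfies $PV\le rV+b$ with $r<1$, since such a $V$ would satisfy the
same inequality for $P^\dagger$.

\section{Conclusion}\label{sec:concl}

Requiring one Lyapunov function to serve both directions of time costs a
factor of at most $\frac54$ in the rate, and this loss can occur. The
hypothesis of~\cite[Prop.~2]{TM} is therefore necessary, given local
minorization, for a spectral gap above $\frac15$, and it can fail when
the gap is $\frac15$. The exact loss was also found for three classes of
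finite families. For the $m$-step chain, only the order $1/\beta$ of the
required $m$ is determined here. The best constant, which lies between
$1/72$ and $\log(5/4)$, remains open.

\begin{thebibliography}{99}

\bibitem{ALPW}
C.~Andrieu, A.~Lee, S.~Power, and A.~Q. Wang.
Poincar\'e inequalities for Markov chains: a meeting with Cheeger,
Lyapunov and Metropolis. arXiv:2208.05239, 2022.

\bibitem{CGZ}
P.~Cattiaux, A.~Guillin, and P.-A. Zitt.
Poincar\'e inequalities and hitting times.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 49:95--118, 2013.

\bibitem{Craiu}
R.~V. Craiu, L.~Gray, K.~{\L}atuszy\'nski, N.~Madras, G.~O. Roberts, and
J.~S. Rosenthal.
Stability of adversarial Markov chains, with an application to adaptive
MCMC algorithms. \emph{Ann. Appl. Probab.}, 25:3592--3623, 2015.

\bibitem{DHN}
P.~Diaconis, S.~Holmes, and R.~M. Neal.
Analysis of a nonreversible Markov chain sampler.
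\emph{Ann. Appl. Probab.}, 10:726--752, 2000.

\bibitem{GW}
F.~Gong and L.~Wu.
Spectral gap of positive operators and applications.
\emph{J. Math. Pures Appl.}, 85:151--191, 2006.

\bibitem{KM}
I.~Kontoyiannis and S.~P. Meyn.
Geometric ergodicity and the spectral gap of non-reversible Markov
chains. \emph{Probab. Theory Related Fields}, 154:327--339, 2012.
arXiv:0906.5322.

\bibitem{Kulik}
A.~M. Kulik.
Asymptotic and spectral properties of exponentially $\phi$-ergodic
Markov processes. \emph{Stochastic Process. Appl.}, 121:1044--1075,
2011. Numbering as in arXiv:0911.5473.

\bibitem{MT}
S.~P. Meyn and R.~L. Tweedie.
\emph{Markov Chains and Stochastic Stability}.
Cambridge University Press, 2nd edition, 2009.

\bibitem{RR97}
G.~O. Roberts and J.~S. Rosenthal.
Geometric ergodicity and hybrid Markov chains.
\emph{Electron. Commun. Probab.}, 2:13--25, 1997.

\bibitem{RR07}
G.~O. Roberts and J.~S. Rosenthal.
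Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms.
\emph{J. Appl. Probab.}, 44:458--475, 2007.

\bibitem{RT01}
G.~O. Roberts and R.~L. Tweedie.
Geometric $L^2$ and $L^1$ convergence are equivalent for reversible
Markov chains. \emph{J. Appl. Probab.}, 38A:37--41, 2001.

\bibitem{TM}
A.~Taghvaei and P.~G. Mehta.
On the Lyapunov Foster criterion and Poincar\'e inequality for
reversible Markov chains. arXiv:2005.08145, 2020.

\end{thebibliography}

\end{document}
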